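# The Oracle Complexity of Nondecreasing Penalty Schedules in the Inexact Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of the inexact augmented Lagrangian method is usually estimated by adding up one bound per subproblem. Such a sum cannot identify the best penalty schedule, because an inner solver may reuse earlier work.

For linearly constrained convex $(L_0,L_1)$-smooth problems on a set of diameter $R$, we determine the worst-case cost of every nondecreasing schedule over all deterministic inner solvers. We assume a common, sufficiently small subproblem tolerance and a first penalty that is not too small. The dimension is unrestricted. Our bounds match up to absolute constants and one additive term $(L_1R)^2$. For $L_1=0$ they match separately for gradients and for products with the constraint matrix. In that case, among schedules of equal length and sum and up to constants, the constant schedule is the best for gradients and the worst for products. The doubling schedule is the opposite. We also determine the trade-off between the two.

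## 1 Introduction

We study the problem

$$
\min_{x\in Q} f(x)\quad\text{s.t.}\quad r(x):=Ax-b=0, \tag{1}
$$

with $Q$ convex and compact and $f$ convex. Norms are Euclidean or spectral. The objective satisfies the following condition of Zhang et al. [20].

**Definition 1.** A twice continuously differentiable $f$ is *$(L_0,L_1)$-smooth*, where $L_0>0$ and $L_1\ge0$, if $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ everywhere.

The inexact augmented Lagrangian method (iALM) [13] alternates a multiplier update with approximate minimization of

$$
\mathcal L_\beta(x,y)=f(x)+\langle y,r(x)\rangle+\tfrac\beta2\|r(x)\|^2 .
$$

Upper bounds for particular penalty schedules appear in [3,7,10,16,19]. Ouyang and Xu [12] proved that solving (1) to accuracy $\varepsilon$ takes $\Omega(1/\varepsilon)$ first-order calls. That bound does not distinguish between schedules, and we know of no published lower bound that does.

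Vyguzov and Stonyakin [18] carried Xu's analysis [19] over to $(L_0,L_1)$-smooth objectives. For $K$ outer iterations their estimate has a leading term of order $\sqrt K/\varepsilon$ and an additive term of order $K(L_1R)^2$. They also assert that a constant penalty is optimal. This assertion compares upper bounds. Moreover, its proof replaces a sum $\sum g(\beta_k)^{1/3}$ by $\sum g(\beta_k)$, which need not have the same minimizer.

We ask what a schedule costs with the best possible inner solver. Under Assumption 1 below, and for deterministic solvers with a common tolerance, our contributions are the following.

- For every nondecreasing schedule, we prove explicit lower bounds on gradients and on matrix products. They allow arbitrary warm starts and unlimited memory (Theorem 1).
- We attain the sum of these bounds, plus a term $(L_1R)^2$ that is paid only once. For $L_1=0$ we attain both bounds simultaneously (Theorem 2).
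- We find the schedules that minimize and maximize each bound, and the trade-off between the bounds (Theorem 3). In particular, the factor $\sqrt K$ of [18] improves to $\sqrt{\min\{K,\nu\}}$ and no further. Here $\nu^2$ is the squared multiplier bound divided by the total error budget.

## 2 Minimization scheme

Fix penalties $\beta_1\le\dots\le\beta_K$ and a tolerance $\delta>0$. Put $t_k=\beta_1+\dots+\beta_k$ and $T=t_K$.

> **Algorithm 1 (iALM).** Set $y^0=0$. For $k=1,\dots,K$:
> 1. Choose $x^k\in Q$ with $\mathcal L_{\beta_k}(x^k,y^{k-1})\le\min_{x\in Q}\mathcal L_{\beta_k}(x,y^{k-1})+\delta$.
> 2. Set $y^k=y^{k-1}+\beta_kr(x^k)$.

Let $\mathcal P$ be the class of problems (1), in all dimensions, such that $f$ is convex and $(L_0,L_1)$-smooth, $\operatorname{diam}Q\le R$, $\|A\|\le\alpha$, and some KKT pair satisfies $\|y^*\|\le Y$ and $\|\nabla f(x^*)\|\le G$. Write $L=L_0+L_1G$ and $f^*=f(x^*)$.

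An *implementation* is a deterministic procedure that, on every problem in $\mathcal P$, outputs points $x^1,\dots,x^K$ allowed by Algorithm 1. It knows $Q$, $b$ and all the parameters. It accesses $f$ and $A$ through the oracles

$$
x\mapsto(f(x),\nabla f(x)),\qquad (x,y)\mapsto(Ax,A^\top y).
$$

Its worst-case numbers of calls to them are $N_f$ and $N_A$. Other computations are free. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

**Assumption 1.** The penalties are nondecreasing and, for a sufficiently large absolute constant $C_0\ge100$,

$$
\alpha\beta_1\ge Y\max\{1/R,L_1\},\qquad C_0\delta\le\min\{Y^2/T,\,LR^2\},\qquad G\ge\alpha Y .
$$

The product $T\delta$ is the error budget $C_\varepsilon/2$ of [18,19]. The last condition is used only for the lower bounds. It is natural because $\nabla f(x^*)=-A^\top y^*$ at an interior solution.

Our bounds involve

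$$
\boxed{H(t)=\frac{t^{3/2}\sqrt\delta}{Y},\qquad \tau_k=\max\{\beta_k,H(t_k)\}}
$$

and

$$
\boxed{\kappa=\max\{k\le K:\ k^2t_k\delta\le Y^2\},\qquad W=\sum_{k=1}^K\frac{\beta_k}{\sqrt{\tau_k}}.}
$$

One may read $\tau_k$ as an effective penalty and $\kappa$ as the number of essentially different subproblems. Note that $H(t)\le t/10$ for $t\le T$.

Our implementation tries to use one point for a whole interval of outer iterations, as is done for approximate regularization paths [5]. An interval $I$ of indices has *mass* $\sigma_I=\sum_{k\in I}\beta_k$ and *end time* $t_I=t_{\max I}$.

**Lemma 1.** There is a binary tree of intervals, with root $\{1,\dots,K\}$ and singleton leaves, in which every child not containing the index $1$ has more than a quarter of its parent's mass.

*Proof.* Start from the partition into singletons, with $h=\beta_1$. We maintain two properties: every interval except the first has mass at least $h$, and every non-singleton has mass below $2h$. Since the penalties are nondecreasing, the intervals of mass below $2h$ form an initial run. Merge them in pairs from right to left, double $h$, and repeat. Both properties persist. In each merger the parent has mass below $4h$, and a child not containing $1$ has mass at least $h$. ∎

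Call a node *short* if $\sigma_I\le H(t_I)$. Define

$$
d(y)=\min_{x\in Q}\mathcal L_0(x,y),\qquad \Gamma(x,y)=\mathcal L_0(x,y)-d(y).
$$

Let $\eta\le\delta/20$ be a sufficiently small absolute multiple of $\delta$, and put $\eta_I=\eta\min\{1,\sigma_I/H(t_I)\}$.

> **Algorithm 2.** Set $y=0$ and visit the root. The variable $x$ stores the last accepted point. To visit a node $I$:
> 1. If $I$ is neither short nor a leaf, visit its children from left to right and return.
> 2. *Solve* $I$: compute $x^+\in Q$ with $\Gamma(x^+,y^+)\le\eta_I$, where $y^+=y+\sigma_Ir(x^+)$.
> 3. If $I$ is a leaf or $\sigma_I(\|r(x)\|^2-\|r(x^+)\|^2)\le\delta$, *accept* $I$: output $x^k=x^+$ for all $k\in I$, and set $(x,y)=(x^+,y^+)$.
> 4. Otherwise *reject* $I$ and visit its children from left to right.

The condition in step 2 follows from the stopping criterion of Liu, Liu and Ma [10], applied with penalty $\sigma_I$. The solver for this step is given in Appendix A.3.

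## 3 Oracle complexity analysis

### 3.1 Basic facts

The inequality $\|r'\|^2\ge2\langle r,r'\rangle-\|r\|^2$ is an equality at $r'=r$. Hence

$$
\mathcal L_\beta(x,y)-\min_{x'\in Q}\mathcal L_\beta(x',y)\le\Gamma(x,y+\beta r(x)). \tag{2}
$$

We also have

$$
\sum_{k=1}^K\beta_k/\tau_k\le6\kappa . \tag{3}
$$

Indeed, $\kappa\ge1$ and each term is at most one. If $\kappa<K$, the terms with $k>\kappa+1$ sum to at most $\int_{t_{\kappa+1}}^\infty dt/H(t)=2Y/\sqrt{\delta t_{\kappa+1}}<2(\kappa+1)$.

The next lemma extends the usual one-step estimate [19, Theorem 3] from a fixed comparison point to a moving one.

**Lemma 2.** Let $(x^k,y^k)$ follow Algorithm 1. Let $\hat x^k\in Q$ be arbitrary, $\hat y^0=0$, and $\hat y^k=\hat y^{k-1}+\beta_kr(\hat x^k)$. For all weights $\omega_1\ge\dots\ge\omega_K\ge0$,

$$
\sum_k\omega_k\beta_k\big[\mathcal L_0(x^k,\hat y^k)-\mathcal L_0(\hat x^k,\hat y^k)\big]\le\delta\sum_k\omega_k\beta_k .
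$$

*Proof.* Put $e_k=y^k-\hat y^k$ and $\rho_k=r(x^k)-r(\hat x^k)$. Rearranging $\mathcal L_{\beta_k}(x^k,y^{k-1})\le\mathcal L_{\beta_k}(\hat x^k,y^{k-1})+\delta$ shows that the bracket is at most

$$
\delta-\langle e_{k-1},\rho_k\rangle-\tfrac{\beta_k}2\|\rho_k\|^2=\delta+\frac{\|e_{k-1}\|^2-\|e_k\|^2}{2\beta_k}.
$$

Multiply by $\omega_k\beta_k$ and sum by parts, using $e_0=0$. ∎

### 3.2 Lower bounds for all implementations

**Theorem 1.** Under Assumption 1, every implementation satisfies

$$
\boxed{N_f\gtrsim\Phi_f:=\kappa R\sqrt{L/\delta},\qquad N_A\gtrsim\Phi_A:=\alpha RW/\sqrt\delta .}
$$

Each bound holds however often the other oracle is called.

The proof is in Appendix A.1. In the hard instances, $Q$ is the product of a simplex and a ball. The objective is quadratic for the first bound and linear for the second. One multiplier acts as a clock that selects successive vertices of the simplex, and each vertex poses a problem on a new hidden chain of coordinates.

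The chains are hidden by the classical resisting oracle [11,12]. One query can touch all of them, so counting nonzero coordinates does not show that their costs add up. We use the following lemma instead. It is a finite-dimensional form of standard facts about shift-invariant subspaces and their boundary reproducing kernels. A different direct-sum bound for matrix queries, concerning eigenvectors, is proved in [15].

Let $\mathcal X=(\mathbb R^{\bar n})^m$ consist of $m$ chains with coordinates $0,\dots,\bar n-1$. Let $S$ act on each chain by $(Sv)_l=v_{l+1}$, with $v_{\bar n}=0$. Let $\mathbf 1_i$ be the all-ones vector of chain $i$.

**Lemma 3.** Let $V\subset\mathcal X$ be an $S$-invariant subspace with orthogonal projector $\Pi$, and put $D_i=\|\Pi\mathbf 1_i\|^2$. Then $\sum_iD_i=\dim V$. If $\chi$ is the indicator of an interval of coordinates in chain $i$, then $\|\Pi\chi\|\le2\sqrt{D_i}$.

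*Proof.* We have $\sum_i\mathbf 1_i\mathbf 1_i^\top=\mathrm{Id}+\sum_{j\ge1}(S^j+(S^j)^\top)$. Since $S|_V$ is nilpotent, $\operatorname{tr}(\Pi S^j)=0$ for $j\ge1$. This gives the first claim.

The space $V^\perp$ is $S^\top$-invariant, so $\|\Pi(S^j)^\top\mathbf 1_i\|=\|\Pi(S^j)^\top\Pi\mathbf 1_i\|\le\sqrt{D_i}$ for $j\ge0$. The vector $\chi$ is a difference of two vectors $(S^j)^\top\mathbf 1_i$. ∎

### 3.3 Matching upper bounds

**Proposition 1.** Under Assumption 1, the output of Algorithm 2 is allowed by Algorithm 1, and

$$
\sum_{I\text{ solved}}\frac1{\sqrt{\eta_I}}\lesssim\frac\kappa{\sqrt\delta},\qquad \sum_{I\text{ solved}}\sqrt{\frac{\sigma_I}{\eta_I}}\lesssim\frac W{\sqrt\delta}.
$$

The proof, in Appendix A.2, charges each rejection to a subsequent decrease of the residual norm.

**Theorem 2.** Under Assumption 1, Algorithm 2 can be implemented, using projections onto $Q$, with

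$$
N_f+N_A\lesssim\Phi_f+\Phi_A+(L_1R)^2 .
$$

If $L_1=0$, it can be implemented with $N_f\lesssim\Phi_f$ and $N_A\lesssim\Phi_A$ simultaneously.

The proof is in Appendix A.3.

## 4 Details on the Choice of the Schedule

The schedule enters $\Phi_f$ only through $\kappa$, and $\Phi_A$ only through $W$. Fix $K$, $T$ and $\delta$, and put $\nu=Y/\sqrt{T\delta}$.

**Theorem 3.** Let $\nu^2\ge C_0$. The following hold among nondecreasing schedules of length $K$ and sum $T$.

1. Every schedule satisfies
$$
\min\{K,\lfloor(K\nu^2)^{1/3}\rfloor\}\le\kappa\le K,\qquad \sqrt T\le W\le4\sqrt{T\min\{K,\nu\}}.
$$
2. The constant schedule attains the lower bound on $\kappa$, and has $W\ge\sqrt{T\min\{K,\nu\}}$.
3. A geometric schedule with ratio at least $2$ has $\kappa\ge K/2$ and $W\le4\sqrt T$.
4. Let $K\ge2$ and $1\le\xi\le\nu$. The least $\kappa$ among schedules with $W\le5\sqrt{\xi T}$ is
$$
\boxed{\kappa\asymp\min\{K,(K\nu^4/\xi^2)^{1/3}\}.}
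$$
This order is attained by $K-1$ equal penalties followed by one last penalty.

The proof is in Appendix B. Theorems 1 and 2 turn these statements into complexity bounds for schedules that satisfy Assumption 1. For fixed $K$, $\nu$ and problem parameters with $G\ge\alpha Y$, each schedule named above does so once $\delta$ is small.

**Remark 1.** The parameters of [18] are $T=C_\beta/\varepsilon$ and $T\delta=C_\varepsilon/2$, so $\nu^2=2Y^2/C_\varepsilon$. For the constant schedule, the estimate there contains terms of order

$$
\alpha R\sqrt{KT/\delta},\qquad KR\sqrt{L_0/\delta},\qquad K(L_1R)^2 .
$$

Under Assumption 1, the corresponding terms of Theorem 2 are

$$
\alpha R\sqrt{\min\{K,\nu\}\,T/\delta},\qquad \min\{K,(K\nu^2)^{1/3}\}\,R\sqrt{L/\delta},\qquad (L_1R)^2,
$$

and the first two cannot be improved. Thus warm starts cannot remove the factor $\sqrt K$ when $K\le\nu$, while the leading term stops growing beyond $K=\nu$.

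**Remark 2.** Fix $K$ and $\nu$, and let $\varepsilon\to0$. Then $\Phi_A$ is of order $1/\varepsilon$ and dominates the other terms. In total oracle calls, the constant schedule is therefore the most expensive one allowed by Assumption 1, up to a constant factor. It costs $\asymp\sqrt{\min\{K,\nu\}}$ times as much as the doubling schedule with the same length, sum and error budget. The optimality asserted in [18] does hold for the gradient term $\Phi_f$.

## 5 Conclusion

Under Assumption 1, two explicit quantities, $\kappa$ and $W$, determine the oracle cost of a penalty schedule up to constants and an additive $(L_1R)^2$. The constant and doubling schedules lie at opposite extremes of both.

We do not claim that the additive term is optimal. Without constraints, the corresponding term is $L_1R$ [14]. Randomized solvers, unequal tolerances, non-monotone schedules, and separate optimality of the two counts for $L_1>0$ are not covered here.

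## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically. NeurIPS (2018)
2. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009)
3. Burns, M.X., Liang, J.: Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks. arXiv:2602.17878
4. Lan, G., Ouyang, Y., Zhang, Z.: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint (2023)
5. Giesen, J., Jaggi, M., Laue, S.: Approximating parameterized convex optimization problems. ACM Trans. Algorithms 9 (2012)
6. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. 29 (1991)
7. Lan, G., Monteiro, R.D.C.: Iteration-complexity of first-order augmented Lagrangian methods for convex programming. Math. Program. 155 (2016)
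8. Lan, G., Ouyang, Y.: Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905
9. Li, H., Qian, J., Tian, Y., Rakhlin, A., Jadbabaie, A.: Convex and non-convex optimization under generalized smoothness. NeurIPS (2023)
10. Liu, Y.-F., Liu, X., Ma, S.: On the non-ergodic convergence rate of an inexact augmented Lagrangian framework for composite convex programming. arXiv:1603.05738
11. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185 (2021)
13. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1 (1976)
14. Rudomanov, M., Fomin, I., Gasnikov, A.V., Stonyakin, F.S.: Descending Everest, Part I: Oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461
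15. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC (2018)
16. Sujanani, A., Ghadimi, S., Wolkowicz, H.: Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods. arXiv:2608.03170
17. Vankov, D., Rodomanov, A., Nedich, A., Sankar, L., Stich, S.U.: Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800
18. Vyguzov, A.A., Stonyakin, F.S.: An inexact augmented Lagrangian method for $(L_0,L_1)$-smooth convex optimization. arXiv:2609.00261
19. Xu, Y.: Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. Math. Program. 185 (2021)
20. Zhang, J., He, T., Sra, S., Jadbabaie, A.: Why gradient clipping accelerates training: A theoretical justification for adaptivity. arXiv:1905.11881

## A Missing Proofs in Section 3

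### A.1 Proof of Theorem 1

Rescale $x$, the constraint and $f$ so that $R=3$, $\alpha=4$ and $Y=12$. This preserves Assumption 1, $\Phi_f$ and $\Phi_A$. Now $\beta_1\ge1$ and $G\ge48$. Put $\mu=2000\delta$. By enlarging $C_0$, we may take $\mu T$, $\mu$ and $\mu/L$ below any given absolute constant.

**Step 1: blocks.** A *block system* consists of consecutive intervals $I_1,\dots,I_m$ starting at index $1$, with masses $\sigma_i$, and numbers $1\le h_1\le\dots\le h_m$, such that

$$
h_i\le\sigma_i\le2h_i,\qquad 64\mu mZ^2\le1,\qquad\text{where } Z=\sum_i\sqrt{h_i}. \tag{4}
$$

Let $\zeta\le1/6$ be a small absolute constant.

*There is a system of singletons with $m\gtrsim\kappa$.* Take $m=\lceil\zeta\kappa\rceil$ and $h_i=\beta_i$. If $m=1$, then (4) holds because $\mu T$ is small. Otherwise $m\le2\zeta\kappa$ and $\delta mZ^2\le\delta m^2t_m\le4\zeta^2Y^2$, which gives (4).

*There is a system with $Z\gtrsim W$.* If $\sqrt T\ge\zeta W$, take the single block $\{1,\dots,K\}$ with $h_1=T$. Otherwise put

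$$
t_*=\frac{\delta W^4}{8^4Y^2},\qquad h=H(t_*)=\frac{\delta^2W^6}{8^6Y^4}.
$$

The indices with $t_k\le t_*$ contribute at most $\int_0^{t_*}H^{-1/2}dt=W/2$ to $W$. Hence

$$
\sum_k\frac{\beta_k}{\sqrt{\max\{\beta_k,h\}}}\ge W/2 .
$$

Scan the indices from the left and close a block as soon as its mass reaches $h$. Let $h_i$ be the larger of $h$ and the last penalty in block $i$. These numbers are nondecreasing, and $1\le h_i\le\sigma_i\le2h_i$.

Block $i$ contributes at most $2\sqrt{h_i}$ to the last sum, and the unfinished remainder at most $\sqrt T$. So $\sum_i\sqrt{h_i}\ge W/6$. Keep the shortest initial list of blocks with $Z\ge\zeta W$. Since $\sqrt{h_i}\le\sqrt T$, we have $Z\le2\zeta W$. Finally $m\le Z/\sqrt h$, so $\delta mZ^2\le(16\zeta)^3Y^2$, which gives (4).

**Step 2: the clock.** Fix a block system, and put $s_0=0$ and $s_i=\sigma_1+\dots+\sigma_i$. Define

$$
a_0=0,\qquad a_i=2(2m-i)\sqrt{\mu/(mh_i)}\quad(1\le i\le m).
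$$

Let $\lambda$ be continuous, with $\lambda(0)=0$ and slope $a_i$ on $[s_{i-1},s_i]$. By (4),

$$
\|a\|\le\sum_i\sigma_ia_i=\lambda(s_m)\le8Z\sqrt{\mu m}\le1,\qquad a_i\ge\mu\quad(i\ge1).
$$

**Lemma 4.** Let $F_1,\dots,F_m:[0,s_m]\to[-\mu,\mu]$ be affine on each $[s_{i-1},s_i]$, and let $F_0=0$. There is a vector $c$ with $c_0=0$ and $|c_l|\le2a_l$ such that, for $t\in[s_{i-1},s_i]$, the index $l=i$ minimizes

$$
\pi_l(t)=c_l+\lambda(t)a_l+F_l(t),\qquad 0\le l\le m .
$$

*Proof.* For $1\le l<m$, choose $c_{l+1}-c_l$ so that $\pi_{l+1}(s_l)=\pi_l(s_l)$. Then $\pi_{l+1}(s_i)-\pi_l(s_i)$ differs by at most $4\mu$ from

$$
(\lambda(s_l)-\lambda(s_i))(a_l-a_{l+1}).
$$

For $i\ne l$, the first factor has absolute value at least $2\sqrt{\mu mh_l}$. The second factor is at least $2\sqrt{\mu/(mh_l)}$. Hence $\pi_{l+1}\ge\pi_l$ at the breakpoints before $s_l$, and $\pi_{l+1}\le\pi_l$ at those after it. By affinity these inequalities hold on $[0,s_l]$ and $[s_l,s_m]$. This proves minimality among $l\ge1$.

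Shift $c_1,\dots,c_m$ together so that $\max_t\min_{l\ge1}\pi_l(t)=0=\pi_0$. Minimality now includes $l=0$. Each $\pi_l$ with $l\ge1$ is nonnegative somewhere and nonpositive at $s_l$. Therefore $-a_l-\mu\le c_l\le\mu$. ∎

**Step 3: two families of instances.** Suppose the oracle under consideration is called at most $N$ times on every instance. Take $\bar n>N$ large enough to contain the profiles of Step 4. Put $B=\mathrm{Id}-S$, and let $E:\mathbb R^m\to\mathcal X$ place a vector in the zeroth coordinates of the chains.

Let $J:\mathcal X\to\mathbb R^M$ be an isometry, where $M=m\bar n+2N+K$. Let $U$ have columns $u^0=0,u^1,\dots,u^m\in\mathbb R^m$, with $\|U\|\le1$, and let $c$ come from Lemma 4. Both are specified below, independently of $J$.

The variable is $x=(z,v)$. Here $z$ lies in the simplex with vertices $\mathbf e_0,\dots,\mathbf e_m$, and $v$ in the unit ball of $\mathbb R^M$. Take $b=0$ and

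$$
\begin{aligned}
\text{(I)}\quad& f=\langle c,z\rangle,& Ax&=\big(\langle a,z\rangle,\ J(B^\top J^\top v+EUz)\big);\\
\text{(II)}\quad& f=\langle c,z\rangle+\tfrac L{36}\|B^\top J^\top v+EUz\|^2,& Ax&=\langle a,z\rangle .
\end{aligned}
$$

In both families $\operatorname{diam}Q\le3$, $\|A\|\le4$ and $\|\nabla^2f\|\le L/2$. Since $c_l+2a_l\ge0$, the point $(\mathbf e_0,0)$ is optimal, with multiplier $(2,0)$ in (I) and $2$ in (II).

Add one more coordinate, fixed to zero in $Q$, on which $f$ is linear with slope $G/2$. Then $\|\nabla f\|\ge G/2$ everywhere, so $f$ is $(L_0,L_1)$-smooth. Also $\|\nabla f(x^*)\|\le2+G/2\le G$. Thus the instances belong to $\mathcal P$. We omit this coordinate from the notation.

In each family only one oracle depends on $J$, and we construct $J$ while answering it. Initially $J$ is defined on $V=\operatorname{range}E$. A query contains a primal vector $v\in\mathbb R^M$ and possibly a dual vector in $\mathbb R^M$. Put $\bar v=(J|_V)^\top v$ and enlarge $V$ to $V+\mathbb RS^\top\bar v$. Map the new direction, if there is one, to a unit vector orthogonal to the previous image and to all vectors queried so far. At the end, complete $J$ in the same way, keeping the new images orthogonal to the $K$ outputs as well.

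After $j$ queries, $V$ is supported on the coordinates $0,\dots,j$. Thus $SS^\top\bar v=\bar v$, and $V$ stays $S$-invariant. For the final $J$, the image under $J^\top$ of each queried vector is the one computed at the time of the query. The formulas for $f$, $\nabla f$, $A$ and $A^\top$ then use $J$ only on the enlarged $V$, so all answers are consistent. We obtain an instance on which the outputs $x^k=(z^k,v^k)$ satisfy

$$
J^\top v^k\in V,\qquad \dim V\le m+N . \tag{5}
$$

**Step 4: a triangle in each chain.** For $w\in\mathcal X$, let $\Sigma w\in\mathbb R^m$ be the vector of chain sums. Define $(\mathcal Tw)_l=\sum_{l'>l}w_{l'}$ on each chain. Then

$$
w=E\Sigma w-B^\top\mathcal Tw, \tag{6}
$$

and therefore

$$
q(w,w'):=\langle Bw,\mathcal Tw'\rangle=\langle E^\top w,\Sigma w'\rangle-\langle w,w'\rangle .
$$

For a *scale* $h$, put $n=\lfloor\sqrt{h/(9\mu)}\rfloor$. All scales used below have $n\ge3$. In chain $i$ define

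$$
p_l=\frac\mu{\sqrt n}(n-l)_+,\qquad p'_l=\frac\mu{5\sqrt n}(n-|l-n|)_+ .
$$

Direct summation gives

$$
\frac{q(p,p)}{\mu^2}=\frac{n^2-1}6,\quad \frac{q(p,p')}{\mu^2}=\frac{5n^2+1}{30},\quad \frac{q(p',p)}{\mu^2}=-\frac{n^2-1}{30},\quad \frac{q(p',p')}{\mu^2}=-\frac{2n^2+1}{75}.
$$

In particular, $q(p,p'-p)=\mu^2/5$ and $q(p',p'-p)=\mu^2(n^2-7)/150$ are positive.

Consider the triangle $0\to p\to p'\to0$. If $w$ lies on the side with edge vector $e\in\{p,\ p'-p,\ -p'\}$, these values show that

$$
q(w,e)\ge0,\qquad q(p,p)\ge\mu h/108 . \tag{7}
$$

Both profiles are nonnegative, have sum at most $\mu n^{3/2}$, and are supported on the first $2n$ coordinates. Hence, for every point $w$ of the triangle and every edge vector $e$,

$$
\|E^\top w\|\le\mu\sqrt n,\qquad \frac{\|\Sigma e\|}h\le\frac1{9\sqrt n},\qquad \frac{\|\mathcal Te\|}h\le\frac{\sqrt2}9 . \tag{8}
$$

Finally, $Bp$ is $\mu/\sqrt n$ times an interval indicator, and $Bp'$ is $\mu/(5\sqrt n)$ times a difference of two. By Lemma 3,

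$$
\|\Pi Bw\|\le2\mu\sqrt{D_i/n}. \tag{9}
$$

**Step 5: matrix products.** Use family (I) and a block system with $Z\gtrsim W$. Call chain $i$ *active* if $h_{\min\{i+2,m\}}\le16h_i$. The inactive chains have $i<m$ and contribute at most $\frac14\sum_{i<m}\sqrt{h_{\min\{i+2,m\}}}\le Z/2$ to $Z$.

Define a path $\hat w:[0,s_m]\to\mathcal X$, affine on each block, as follows. An active chain $i$ uses scale $h_i$, with corresponding integer $n_i$. It traverses the three sides of its triangle during blocks $i$, $i+1$ and $i+2$, as far as these blocks exist. At all other times it is zero. Inactive chains are always zero.

Let $\dot w^i$ be the velocity on block $i$, and set

$$
u^i=\Sigma\dot w^i,\qquad \hat v^i=-\mathcal T\dot w^i,\qquad F_l(t)=\langle E^\top\hat w(t),u^l\rangle .
$$

At most three chains move in any block. Chain $i$ moves in at most three blocks, each of mass at least $h_i$. So (8) gives $\|U\|\le1$, $\|\hat v^i\|\le1$ and $|F_l|\le\mu$. Take $c$ from Lemma 4.

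For $k\in I_i$, put $\hat x^k=(\mathbf e_i,J\hat v^i)$. By (6), the multipliers of Lemma 2 are $\hat y^k=(\lambda(t_k),J\hat w(t_k))$, and

$$
\mathcal L_0((z,v),\hat y^k)=\sum_lz_l\pi_l(t_k)+\langle B\hat w(t_k),J^\top v\rangle .
$$

Lemma 4 and (5) now yield

$$
\mathcal L_0(x^k,\hat y^k)-\mathcal L_0(\hat x^k,\hat y^k)\ge q(\hat w(t_k),\dot w^i)-\|\Pi B\hat w(t_k)\| . \tag{10}
$$

By (7), every chain contributes a nonnegative amount to the first term. If chain $i$ is active, its contribution is $(t_k-s_{i-1})q(p,p)/\sigma_i^2$. Since $\sum_{k\in I_i}\beta_k(t_k-s_{i-1})\ge\sigma_i^2/2$, we then have

$$
\sum_{k\in I_i}\beta_k\,q(\hat w(t_k),\dot w^i)\ge\mu h_i/216 .
$$

Apply Lemma 2 with $\omega_k=h_i^{-1/2}$ on $I_i$ and $\omega_k=0$ after the last block. The blocks in which an active chain $i$ is nonzero have $\sum\omega_k\beta_k\le24\sqrt{h_i}$. With (9) and (10), we get

$$
\frac{\mu Z}{432}-48\mu\sum_{i\text{ active}}\sqrt{\frac{h_iD_i}{n_i}}\le2\delta Z=\frac{\mu Z}{1000}.
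$$

By the Cauchy–Schwarz inequality and Lemma 3,

$$
Z^2\lesssim\dim V\sum_{i\text{ active}}\frac{h_i}{n_i}\lesssim\sqrt\mu\,Z\dim V .
$$

So $m+N\gtrsim Z/\sqrt\mu$. Since $m\le Z$ and $\mu$ is small, $N\gtrsim W/\sqrt\delta$.

**Step 6: gradients.** Use family (II) and the system of $m\gtrsim\kappa$ singletons. Give every chain the scale $h=L/18$. For $k\le m$, let $w^k$ be the profile $p$ in chain $k$, and set

$$
u^k=\Sigma w^k/h,\qquad \hat x^k=(\mathbf e_k,-J\mathcal Tw^k/h),\qquad F_l(s_k)=\langle E^\top w^k,u^l\rangle .
$$

Put $F_l(0)=0$ and interpolate affinely. By (8), $\|U\|\le1$, $\hat x^k\in Q$ and $|F_l|\le\mu$. Take $c$ from Lemma 4. The comparison multipliers are $\hat y^k=\lambda(t_k)$.

For every $\psi\in\mathcal X$ we have $\frac h2\|\psi\|^2\ge\langle w^k,\psi\rangle-\|w^k\|^2/(2h)$. Apply this to the quadratic part of $f$. By (6), equality holds at $\hat x^k$. As in (10),

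$$
\mathcal L_0(x^k,\hat y^k)-\mathcal L_0(\hat x^k,\hat y^k)\ge\frac{q(w^k,w^k)}h-\|\Pi Bw^k\|\ge\frac\mu{108}-2\mu\sqrt{\frac{D_k}n}.
$$

The weights $\omega_k=1/\beta_k$ for $k\le m$ are nonincreasing. By Lemma 2, the left sides sum to at most $m\delta$. Thus $m\lesssim\sum_k\sqrt{D_k/n}\le\sqrt{m\dim V/n}$, and $m+N\gtrsim mn$. Since $n\asymp\sqrt{L/\delta}$ is large, $N\gtrsim\kappa\sqrt{L/\delta}$. ∎

### A.2 Proof of Proposition 1

A node containing the index $1$ is not short, so the first solved node is $\{1\}$. From then on the stored pair satisfies $\Gamma(x,y)\le\eta$.

A child of a short node $I$ has mass below $\frac34\sigma_I$ and end time at least $0.9t_I$. Since $0.9^{3/2}>0.85$, the child is short too. Hence every solved node is either a child of a rejected node or a *top node*, meaning one with no solved ancestor. Top nodes are disjoint, and by Lemma 1 they satisfy

$$
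\sigma_I>H(t_I)/4 . \tag{11}
$$

**Step 1: validity.** Consider any solve after the first. Write $\sigma=\sigma_I$, $r=r(x)$ and $r^+=r(x^+)$. Then

$$
\begin{aligned}
0\le\Gamma(x^+,y)&\le\eta+\mathcal L_0(x^+,y^+)-\mathcal L_0(x,y^+)+\sigma\langle r^+,r-r^+\rangle\\
&\le2\eta+\tfrac\sigma2\big(\|r\|^2-\|r^+\|^2\big).
\end{aligned}\tag{12}
$$

If the test in step 3 passes, $\Gamma(x^+,\cdot)\le\delta$ at both $y$ and $y^+$. This function is convex, so the bound holds on the segment between them. The multipliers $y^k$ with $k\in I$ lie on that segment, and (2) proves validity. For a leaf, (2) applies directly.

**Step 2: an energy estimate.** The accepted nodes define a piecewise affine path $y(t)$ with velocity $r^+$ on $(t_I-\sigma_I,t_I]$. Put $\gamma(t)=\|r^+\|^2$ on that interval. For the analysis only, append one exact step of mass $T$, so that both are defined up to time $2T$.

Each accepted node satisfies

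$$
d(y^+)\ge\mathcal L_0(x^+,y^+)-\eta_I\ge d(y)+\sigma_I\|r^+\|^2-\eta_I . \tag{13}
$$

By concavity of $d$ and the choice of $\eta_I$, for every breakpoint $t>0$ and every $t'>t$,

$$
d(y(t'))-d(y(t))\ge\int_t^{t'}\Big(\gamma(s)-\frac\eta{H(s)}\Big)ds . \tag{14}
$$

We use the standard proximal-point energy $\mathcal E=\frac12\|y-y^*\|^2+t(f^*-d(y))$; see [6]. Since $\mathcal L_0(x^+,y^*)\ge f^*$, we have $\langle r^+,y^*-y^+\rangle\ge f^*-d(y^+)-\eta_I$. Together with (13), this shows that an accepted node decreases $\mathcal E$ by at least $\int_{t_I-\sigma_I}^{t_I}t\gamma(t)\,dt-t_I\eta_I$. Moreover,

$$
\sum_{I\text{ accepted}}t_I\eta_I\le\frac{\eta Y}{\sqrt\delta}\sum_{I\text{ accepted}}\frac{\sigma_I}{\sqrt{t_I}}\le2Y\sqrt{T\delta}\le\frac{Y^2}2 .
$$

Therefore

$$
\int_0^Tt\gamma(t)\,dt\le Y^2,\qquad \|y-y^*\|\le2Y\ \text{ for every stored }y . \tag{15}
$$

**Step 3: a rejection forces a decrease.** Let a rejected node have mass $\sigma$ and start at time $t$. Let $\bar\gamma$ be the mean of $\gamma$ on $(t,t+2\sigma]$, and put $y'=y(t+2\sigma)$. Since $\sigma\le H(t)/0.85$, inequality (14) gives $d(y')-d(y)\ge2\sigma\bar\gamma-3\eta$.

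On the other hand, apply (12) to the rejected point $x^+$:

$$
\begin{aligned}
d(y')&\le\mathcal L_0(x^+,y)+\langle r^+,y'-y\rangle\\
&\le d(y)+2\eta+\tfrac\sigma2(\|r\|^2-\|r^+\|^2)+\sigma(\|r^+\|^2+\bar\gamma).
\end{aligned}
$$

Combining the two estimates with the failed test, we obtain

$$
\bar\gamma\le\tfrac12(\|r\|^2+\|r^+\|^2)+5\eta/\sigma\le\gamma(t)-\delta/(4\sigma).
$$

Thus the downward jumps of $\gamma$ in $[t,t+2\sigma)$ total at least $\delta/(4\sigma)$. Call this interval the *window* of the node.

**Step 4: counting rejections.** For $0<s\le T$, put

$$
X(s)=\sum_{I\text{ rejected},\ t_I\ge s}\frac\delta{\sigma_I},\qquad X_*=\sup_s\frac{s^2X(s)}{Y^2}<\infty .
$$

Go through the nodes in $X(s)$ in order of increasing mass. Select a node if its window misses all windows selected earlier. Then every window meets a selected window of no greater length.

Short nodes with masses in $[\rho,4\rho/3)$ are pairwise disjoint. So $O(1)$ of their windows can meet a given window of length at most $2\rho$. Summing over a geometric sequence of $\rho$ shows that $X(s)$ is at most a constant times the sum over the selected nodes. By Step 3, $X(s)$ is then at most a constant times the total of the downward jumps at times $\ge0.9s$.

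By (15), some $s'\in[s/2,0.9s]$ has $\gamma(s')\le4Y^2/s^2$. Since $\gamma\ge0$, the downward jumps from $s'$ on total at most $\gamma(s')$ plus the upward jumps. By (12), the upward jump at the start of an accepted node $I$ is at most $4\eta/\sigma_I$. There are three contributions.

- By (11), top nodes contribute $O\big(\eta\int_{s/2}^\infty H^{-2}dt\big)=O(Y^2/s^2)$.
- The appended step contributes at most $4\eta/T\le Y^2/s^2$.
- By Lemma 1, children of rejected nodes contribute at most $32(\eta/\delta)X(s/2)$.

It follows that $X_*\lesssim1+(\eta/\delta)X_*$. When $\eta/\delta$ is a small enough absolute constant, this gives

$$
X(s)\lesssim Y^2/s^2 . \tag{16}
$$

**Step 5: the two sums.** By (11), a top node has $\eta_I\ge\eta/4$, and $\tau_k\le4\sigma_I$ for $k\in I$. Hence $1\le4\sum_{k\in I}\beta_k/\tau_k$ and $\sqrt{\sigma_I}\le2\sum_{k\in I}\beta_k/\sqrt{\tau_k}$. With (3), this bounds the contribution of the top nodes.

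Group the rejected nodes by $t_I\in[s,2s)$, where $s$ is a power of two. By (16), within one group

$$
\sum_I\frac{H(t_I)}{\sigma_I}\lesssim\frac{H(s)Y^2}{\delta s^2}=\frac s{H(s)} .
$$

Each term on the left is at least one. A child $I'$ of $I$ has $\eta_{I'}\gtrsim\delta\sigma_I/H(t_I)$ and $\sigma_{I'}\lesssim H(s)$. So the children of the group contribute $O(\delta^{-1/2}s/H(s))$ to the first sum and $O(\delta^{-1/2}s/\sqrt{H(s)})$ to the second.

Suppose the group contains a node $I$. By monotonicity, $\beta_k\le H(t_I)$ for all $k\le\max I$. The indices with $t_k\in(t_I/2,t_I]$ therefore have $\tau_k\lesssim H(s)$, and their total mass is at least $s/2$. They contribute $\gtrsim s/H(s)$ to $\sum\beta_k/\tau_k$ and $\gtrsim s/\sqrt{H(s)}$ to $W$. Each index is used by at most two groups. Summing over the groups and using (3) finishes the proof. ∎

### A.3 Proof of Theorem 2

For a penalty $\sigma$ and a multiplier $y$, put

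$$
\phi(x)=\mathcal L_\sigma(x,y)-f^*+\frac{\|y-y^*\|^2}{2\sigma}=\Gamma(x,y^*)+\frac{\|y+\sigma r(x)-y^*\|^2}{2\sigma}.
$$

This function is nonnegative on $Q$. Its gradient costs $O(1)$ oracle calls.

**Lemma 5.** Suppose we are given $x_0\in Q$, a number $\Delta\ge\phi(x_0)$ and $\eta'>0$. Then $O\big(1+R\sqrt{(L+\alpha^2\sigma+L_1^2\Delta)/\eta'}\big)$ oracle calls suffice to find $x\in Q$ with

$$
\operatorname{st}_\phi(x):=\operatorname{dist}\big(0,\nabla\phi(x)+N_Q(x)\big)\le\eta'/R,
$$

where $N_Q$ is the normal cone. If $L_1=0$ and $\eta'\le R^2\min\{L,\alpha^2\sigma\}$, then $O(R\sqrt{L/\eta'})$ gradients and $O(\alpha R\sqrt{\sigma/\eta'})$ products suffice.

By convexity, such a point satisfies both $\Gamma(x,y+\sigma r(x))\le\eta'$ and $\phi(x)-\min_Q\phi\le\eta'$. The proof combines three known techniques: confinement to a sublevel set [9,17], recursive regularization [1,4] and sliding [8].

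*Proof.* **Local smoothness.** Put $\ell(x)=L_0+L_1\|\nabla f(x)\|$ and $g=\|\nabla f(x)-\nabla f(x^*)\|$. By [17, Lemma 2.5 and Corollary 2.8],

$$
\ell(x')\le e^{L_1\|x'-x\|}\ell(x),\qquad f(x)-f^*-\langle\nabla f(x^*),x-x^*\rangle\ge\frac{g^2}{2\ell(x)+L_1g}. \tag{17}
$$

For $x\in Q$, the KKT conditions bound the left side of the second inequality by $\Gamma(x,y^*)\le\phi(x)$. Also $\ell(x)\le L+L_1g$. So either $L_1g\le L$ or $g\le5L_1\phi(x)$. In both cases $\ell(x)\le2L+5L_1^2\phi(x)$. Consequently

$$
\|\nabla^2\phi\|\le\Lambda:=\alpha^2\sigma+6L+32L_1^2\Delta
$$

on the convex set $\mathcal N$ of points within distance $1/L_1$ of $\{x\in Q:\phi(x)\le\Delta\}$. If $L_1=0$, then $\mathcal N$ is the whole space.

**FISTA stays in $\mathcal N$.** Let $\psi$ be $\phi$ plus a nonnegative convex quadratic. Let $\bar\Lambda\ge\Lambda$ bound its Hessian on $\mathcal N$. Put

$$
P(v)=\operatorname{proj}_Q\big(v-\nabla\psi(v)/\bar\Lambda\big),\qquad \varrho=\sqrt{2\Delta/\bar\Lambda}\le1/(4L_1).
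$$

Suppose $x\in Q$ and $\psi(x)\le\Delta$. Moving from $x$ towards $P(x)$ by $t=\min\{\|P(x)-x\|,1/L_1\}$ lowers $\psi$ by at least $\bar\Lambda t^2/2$. Since $\psi\ge0$ on $Q$, this forces $\|P(x)-x\|\le\varrho$.

If $\|v-x\|\le\varrho$, it follows that $\|P(v)-x\|\le3\varrho$. So $v$ and $P(v)$ lie in $\mathcal N$, and the usual projected-gradient inequality holds:

$$
\psi(P(v))+\tfrac{\bar\Lambda}2\|P(v)-x'\|^2\le\psi(x')+\tfrac{\bar\Lambda}2\|v-x'\|^2\qquad(x'\in Q). \tag{18}
$$

FISTA [2] has the form $z_{j+1}=P(z_j+\theta_j(z_j-z_{j-1}))$, with $\theta_j\in[0,1]$ and $z_{-1}=z_0$. Suppose $\psi(z_0)\le\Delta$. By induction, using (18) with $x'=z_j$, we have $\psi(z_j)+\frac{\bar\Lambda}2\|z_j-z_{j-1}\|^2\le\Delta$ for all $j$. Hence (18) holds at every step. This is the only use of smoothness in [2, Theorem 4.4]. That theorem gives $\psi(z_j)-\psi(z_*)\le2\bar\Lambda\|z_0-z_*\|^2/(j+1)^2$ for a minimizer $z_*$ on $Q$.

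**Recursive regularization.** Put $\rho=\eta'/(112R^2)$ and $\rho_s=4^s\rho$. Let $\bar s\ge1$ be the first index with $\rho_{\bar s}\ge\Lambda$. Define $\phi_0=\phi$ and $\phi_s=\phi_{s-1}+\frac{\rho_s}2\|\cdot-x_{s-1}\|^2$, and let $x_s^*$ minimize $\phi_s$ on $Q$. We maintain

$$
\|x_s-x_s^*\|\le8^{-s}R,\qquad \phi_s(x_s)\le\Delta .
$$

Comparing the two minimizers gives $\|x_s^*-x_{s-1}\|\le\|x_{s-1}^*-x_{s-1}\|\le8^{1-s}R$. By strong convexity, $O(1+\sqrt{\Lambda/\rho_s})$ FISTA steps from $x_{s-1}$ produce a suitable $x_s$. All stages together take $O(1+\sqrt{\Lambda/\rho})$ steps.

The triangle inequality gives $\|x_{\bar s}^*-x_{s-1}\|\le11\cdot8^{-s}R$ for $1\le s\le\bar s$. The optimality condition for $x_{\bar s}^*$ and the choice of $\bar s$ therefore imply

$$
\operatorname{st}_\phi(x_{\bar s}^*)\le11\rho R,\qquad \Lambda\|x_{\bar s}-x_{\bar s}^*\|\le\rho R . \tag{19}
$$

Output $x=\operatorname{proj}_Q(x_{\bar s}-\nabla\phi(x_{\bar s})/\Lambda)$. By (19) and nonexpansiveness of the projection, $\Lambda\|x-x_{\bar s}\|\le14\rho R$. Hence $\operatorname{st}_\phi(x)\le2\Lambda\|x-x_{\bar s}\|\le28\rho R$.

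**Separate counts for $L_1=0$.** Split $\phi$ into $f$ and the remaining quadratic. Name the two parts $\phi',\phi''$ so that their smoothness constants satisfy $\Lambda'\le\Lambda''$. Accelerated gradient sliding [8] uses $j$ gradients of $\phi'$ and $O(j\sqrt{\Lambda''/\Lambda'})$ gradients of $\phi''$ to reach error $O(\Lambda'\|z_0-z_*\|^2/j^2)$ on $Q$.

Run the stages with this method, attaching the added quadratics to $\phi'$, and stop as soon as $\rho_{\bar s}\ge\Lambda'$. The constants $9\Lambda'$ and $9\Lambda''$ are valid in all these stages. The two gradient counts are $O(\sqrt{\Lambda'/\rho})$ and $O(\sqrt{\Lambda''/\rho})$, and (19) holds with $\Lambda'$. Now put

$$
\psi(x)=\phi''(x)+\langle\nabla\phi'(x_{\bar s}),x\rangle+\tfrac{\Lambda'}2\|x-x_{\bar s}\|^2 .
$$

We have $\|\nabla\psi(x)-\nabla\phi(x)\|\le2\Lambda'\|x-x_{\bar s}\|$, so $\operatorname{st}_\psi(x_{\bar s}^*)\le13\rho R$. Apply recursive regularization to the globally smooth function $\psi$. It finds $x$ with $\operatorname{st}_\psi(x)\le28\rho R$, using only $O(\sqrt{\Lambda''/\rho})$ gradients of $\phi''$. Strong convexity gives $\Lambda'\|x-x_{\bar s}^*\|\le41\rho R$. Therefore $\operatorname{st}_\phi(x)\le(28+84)\rho R=\eta'/R$. ∎

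*Proof of Theorem 2.* Consider a solve after the first, started at the stored point $x$. By (15), $\|r(x)\|\le4Y/\beta_1$. Hence $\Gamma(x,y^*)\le\eta+2Y\|r(x)\|\le9Y^2/\beta_1$. Since $\sigma_I\ge\beta_1$,

$$
\phi(x)\le\Delta:=27\sigma_IY^2/\beta_1^2 .
$$

Assumption 1 gives $L_1^2\Delta\le27\alpha^2\sigma_I$. By Lemma 5, the solve costs $O\big(R\sqrt{(L+\alpha^2\sigma_I)/\eta_I}\big)$ calls.

When $L_1>0$, the first solve needs a starting point. Put $\bar\Delta=2(L+\alpha^2\beta_1)/L_1^2$. Then $\min_Q\phi\le Y^2/(2\beta_1)\le\bar\Delta/4$. Integrating the Hessian bound implied by (17) shows that every $x_0\in Q$ satisfies

$$
\phi(x_0)\le GR+\frac{Le^{L_1R}}{L_1^2}+\frac{\beta_1\alpha^2R^2}2+\frac{\bar\Delta}4\le2e^{L_1R}\bar\Delta .
$$

While the current bound $\Delta$ on $\phi$ exceeds $\bar\Delta$, Lemma 5 with $\eta'=\Delta/4$ halves it in $O(1+L_1R)$ calls. After $O((1+L_1R)^2)$ calls we have a point with $\phi\le\bar\Delta$. From this point, the first solve obeys the same cost bound as the others.

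Summing the costs by Proposition 1 proves the first claim, since $\Phi_f\ge1$. For $L_1=0$, Assumption 1 gives $\eta_I\le R^2\min\{L,\alpha^2\sigma_I\}$. The second part of Lemma 5 and Proposition 1 then bound the two counts separately. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 3

Since $\tau_k$ is nondecreasing, and by direct integration,

$$
W\ge\frac{t_k}{\sqrt{\tau_k}}\ \text{ for all }k,\qquad \sum_{j\le k}\frac{\beta_j}{\sqrt{\tau_j}}\le\int_0^{t_k}\frac{dt}{\sqrt{H(t)}}=4\Big(\frac{t_kY^2}\delta\Big)^{1/4}. \tag{20}
$$

*Parts 1 and 2.* Monotonicity gives $t_k\le kT/K$, with equality for the constant schedule. This proves the claims about $\kappa$.

By (20) and $\tau_K\le T$, we have $\sqrt T\le W\le4\sqrt{\nu T}$. Also $W\le\sum_k\sqrt{\beta_k}\le\sqrt{KT}$. The constant schedule has $\tau_K=T/\min\{K,\nu\}$, so (20) gives its lower bound on $W$.

*Part 3.* Here $W\le\sum_k\sqrt{\beta_k}\le4\sqrt T$ and $t_k\le2^{k-K}T$. For $k=\lceil K/2\rceil$, we get $k^2t_k/T\le k^22^{1-k}\le9/4\le\nu^2$. Thus $\kappa\ge K/2$.

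*Part 4.* Suppose $\kappa<K/12$. By (3), fewer than $K/2$ indices have $\tau_k=\beta_k$. So some $k>K/2$ has $\tau_k=H(t_k)$. Since $t_k/k$ is nondecreasing,

$$
t_k\ge\frac{k\,t_{\kappa+1}}{\kappa+1}>\frac{KY^2}{16\delta\kappa^3}.
$$

By (20), $W^4\ge t_kY^2/\delta\ge K\nu^4T^2/(16\kappa^3)$. If $W\le5\sqrt{\xi T}$, this gives $\kappa^3\ge10^{-4}K\nu^4/\xi^2$, which proves the lower bound.

Conversely, let the first $K-1$ penalties be equal, with sum $T'=T\xi^2/(2\nu^2)$, and let $\beta_K=T-T'$. This schedule is nondecreasing. By (20), $W\le4\sqrt{\xi T}+\sqrt T\le5\sqrt{\xi T}$. The definition of $\kappa$ gives $(\kappa-1)^3T'\delta/(K-1)\le Y^2$. Hence $\kappa\le\min\{K,\ 1+(2K\nu^4/\xi^2)^{1/3}\}$. ∎
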